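# Gradient Complexity under an Unknown Smoothness Matrix, and Cube-Root Communication for Distributed Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods for risk minimization are often regarded as optimal once their number of rounds grows like the square root of a condition number. We show that, for methods that exchange gradients, the right measure is the whole spectrum of a curvature bound. Let $f$ be convex with curvature bounded by a matrix $\Sigma$ whose eigenvalues are $\sigma_i$. Up to universal constants, the worst-case number of value-and-gradient queries needed to minimize $f$ to accuracy $\epsilon$ over a ball of radius $D$ is the least positive integer $T$ with

$$\sum_i \log_+\frac{\sigma_iD^2}{\epsilon T^2}\le T .$$

The upper bound is attained by one deterministic method that does not know $\Sigma$ and accepts any known convex regularizer. The lower bound holds in every dimension, for randomized methods that know $\Sigma$. For linear predictors with features of norm at most $R$, $(1/\gamma)$-smooth convex losses and a $\lambda$-strongly convex regularizer, we obtain $O(\kappa^{1/3}\log(1/\epsilon))$ rounds, where $\kappa=R^2/(\lambda\gamma)\ge1$. Only sums of local losses and gradients are communicated. The results count queries and rounds in exact arithmetic. We do not bound the running time of the central node.

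## 1 INTRODUCTION

We study regularized *empirical risk minimization* (ERM) with linear predictors,

$$\min_{x\in\mathbb R^d}P(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x).\tag{1}$$

The samples are divided among $K$ machines according to an arbitrary partition $\{\mathcal P_k\}$, and a central node knows the convex regularizer $g$. Suppose that each $\phi_i$ is convex and $(1/\gamma)$-smooth, that $g$ is $\lambda$-strongly convex, and that $\|a_i\|\le R$. The customary condition number is then $\kappa=R^2/(\lambda\gamma)$. The cost of interest is the number of communication rounds.

### 1.1 CONDITION NUMBERS AND COMMUNICATION

Dual methods such as CoCoA have guarantees of $\tilde O(\kappa)$ rounds (Jaggi et al., 2014). Yu, Liu and Pan (2017) proposed a distributed saddle point method that handles general regularizers. For its accelerated version they state a bound of $\tilde O(\sqrt\kappa\log(1/\epsilon))$ rounds, which they compare with the lower bound of Arjevani and Shamir (2015).

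That comparison involves two different quantities. The curvature of $f$ is bounded by the matrix

$$\Sigma=\frac1{\gamma n}\sum_{i=1}^na_ia_i^\top,\qquad\text{and}\qquad \operatorname{tr}\Sigma\le\lambda\kappa.\tag{2}$$

The square-root lower bound concerns the *largest* eigenvalue of the curvature, whereas $\kappa$ bounds the *sum* of the eigenvalues. A problem with a given $\kappa$ therefore has few directions of large curvature.

On quadratics, conjugate gradients exploit this. They spend one iteration on each large eigenvalue and pay the accelerated rate only for the others (Axelsson and Lindskog, 1986). That argument needs a constant Hessian. For the smoothed hinge loss used by Yu et al., the Hessian is not even continuous, and $\Sigma$ is only an upper bound on it. Can a method that sees only values and gradients still exploit the spectrum of $\Sigma$? If so, what is the best rate for a given spectrum?

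### 1.2 OUR APPROACH

We answer both questions for all convex functions whose curvature is bounded by a matrix $\Sigma\succeq0$, whether or not they have the form (1). We call such functions $\Sigma$-smooth. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$, write $\log_+t=\max\{0,\ln t\}$, and define

$$\Lambda(\theta)=\sum_{i=1}^d\log_+\frac{\sigma_i}{\theta},\qquad \mathcal T(\eta)=\min\{T\in\{1,2,\dots\}:\Lambda(\eta T^2)\le T\}.\tag{3}$$

Our results are the following.

1. A deterministic method reaches accuracy $\epsilon$ with $O(\mathcal T(\epsilon/D^2))$ queries, for any known convex $g$ whose domain lies in a ball of radius $D$. It needs no information about $\Sigma$ (Theorem 1).
2. For every $\Sigma$, every randomized method needs $\Omega(\mathcal T(\epsilon/D^2))$ queries on some $\Sigma$-smooth function, if its output is counted as a query (Theorem 2).
3. Problem (1) can be solved from summed losses and gradients in $O(\mathcal T(\lambda)\log(1/\epsilon))$ rounds, and $\mathcal T(\lambda)\le\lceil\kappa^{1/3}\rceil$ (Corollary 1). For Lipschitz losses on a bounded domain, $O(\epsilon^{-2/3})$ rounds suffice (Corollary 2), in place of the $\tilde O(1/\epsilon)$ stated by Yu et al.

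In particular, for every $j$ simultaneously, the method in Theorem 1 uses

$$O\Big(1+j\log_+\frac{\sigma_1D^2}{\epsilon}+D\sqrt{\frac{\sigma_{j+1}}{\epsilon}}\Big)\tag{4}$$

queries. It pays a cutting-plane price for the $j$ stiff directions and the accelerated price for the rest. The two prices *add*, and the stiff directions need not be known. Up to one logarithm, the spectral bound of conjugate gradients thus extends to every $\Sigma$-smooth convex function.

The method keeps a log-concave weight function over guesses of the minimizer and the minimum value. Each iteration attempts an accelerated step toward its centroid. The attempt either lowers the objective, refutes the centroid with a margin, or exposes a direction of large curvature. The first two outcomes reduce the total weight by a constant factor, and the third increases a determinant.

### 1.3 OTHER RELATED WORK

**Spectrum-dependent rates.** Liu et al. (2023) study bounds of this kind, including the optimal exponent $1/3$ for linear regression under a trace bound. Their results beyond quadratics assume a Lipschitz Hessian, as does the accelerated quasi-Newton method of Jiang and Mokhtari (2023). When the stiff directions form a known block of variables, Gladin et al. (2021) nest a cutting-plane method and an accelerated method, so the two costs in (4) multiply. Bubeck and Lee (2016) combine geometric and accelerated methods in another way.

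**Mismatched geometry.** The closest techniques are those of Loginov et al. (2026) and Martínez-Rubio et al. (2026). They obtain rates such as $\tilde O(T^{-3})$ on $\ell_1$ balls by controlling the movement of a point in nested convex sets. When $\Sigma$ is *known*, a change of variables turns our domain into an ellipsoid, and Gaussian-width estimates of this kind lead to the trace case of our bound up to logarithms. Such estimates depend polynomially on the large eigenvalues, so they do not give (4).

**Stronger access to the data.** Exponents $1/3$ and $2/3$ also arise in randomized methods that sample rows or sketch the data matrix (Jin et al., 2025; Karmarkar et al., 2026). Our central node has neither kind of access. Smoothness matrices have also been used to design compression schemes (Safaryan et al., 2021).

**Borrowed tools.** Our descent inequality is that of accelerated level methods (Lan, 2015). The weight argument combines the center-of-gravity method (see Nemirovski and Yudin, 1983) with multiplicative weights (Littlestone and Warmuth, 1994). The metric update is the positive rank-one term of BFGS. Learning a metric from failed steps appears in Jiang and Mokhtari (2023) and Kunstner et al. (2023). The lower bound builds on the multiscale construction of Nemirovski and Yudin (1983), its distributional form (Braun et al., 2017), and local smoothing (Guzmán and Nemirovski, 2015).

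## 2 PRELIMINARIES

Unmarked norms are Euclidean, $\|x\|_M^2=x^\top Mx$, and logarithms are natural. A differentiable convex function $f:\mathbb R^d\to\mathbb R$ is *$\Sigma$-smooth* if

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|x'-x\|_\Sigma^2\qquad\text{for all }x,x'.$$

A *query* at $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$. A query at $y$ provides the convex minorant

$$F_y(z)=f(y)+\langle\nabla f(y),z-y\rangle+g(z)\le P(z).$$

We use two standard facts.

**Fact 1** (Nesterov, 2013, Theorem 2.1.5, after a linear change of variables). *If $f$ is $\Sigma$-smooth, $M\succ0$ and $M\succeq\Sigma$, then $w=\nabla f(x')-\nabla f(x)$ satisfies $\|w\|_{M^{-1}}^2\le\langle w,x'-x\rangle$.*

**Fact 2** (Grünbaum's inequality; see Lovász and Vempala, 2007). *A halfspace containing the centroid of a log-concave probability density has probability at least $1/e$.*

The following lemma relates $\mathcal T$ to familiar rates. Set $\sigma_{d+1}=0$.

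**Lemma 1.** *The function $\mathcal T$ is nonincreasing, and $\mathcal T(\eta/c^2)\le c\,\mathcal T(\eta)$ for positive integers $c$. Moreover:*

*(a) $\mathcal T(\eta)\le 1+j\log_+(\sigma_1/\eta)+\sqrt{\sigma_{j+1}/\eta}$ for $0\le j\le d$;*

*(b) $\min_{0\le j\le d}\big(j+\sqrt{\sigma_{j+1}/\eta}\big)\le3\,\mathcal T(\eta)$;*

*(c) if $\operatorname{tr}\Sigma\le\tau$ with $\tau>0$, then $\mathcal T(\eta)\le\lceil(\tau/\eta)^{1/3}\rceil$;*

*(d) if $\sigma_i\le\sigma i^{-\beta}$ with $\sigma,\beta>0$, then $\mathcal T(\eta)\le\lceil(\beta^\beta\sigma/\eta)^{1/(2+\beta)}\rceil$.*

## 3 DISTRIBUTED CENTROID FRAMEWORK

We now describe the **C**entroid **A**ccelerated **M**ethod (CAM).

### 3.1 LOCAL COMPUTATION

For problem (1), a query takes one round. The central node broadcasts $x$, and machine $k$ computes

$$\sum_{i\in\mathcal P_k}\phi_i(a_i^\top x)\qquad\text{and}\qquad\sum_{i\in\mathcal P_k}\phi_i'(a_i^\top x)\,a_i .$$

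The central node needs only the totals over $k$. The vector message has the same form as in Yu et al. (2017), with dual variables $\phi_i'(a_i^\top x)$. The machines keep no state between rounds.

### 3.2 CENTRAL PROBLEM

The method consists of runs with budgets $T=1,2,4,\dots$. A run uses the parameters

$$\theta=\epsilon T^2/D^2,\qquad\rho^2=\epsilon T.$$

It maintains a point $x$ with value $U=P(x)$, a metric $H\succeq\theta I$, and a convex penalty $\Psi(z,v)\ge0$. Here $z\in\mathbb R^d$ is a guess of the minimizer and $v\in\mathbb R$ is a guess of the minimum value.

Let $L_0$ be a fixed lower bound on $\min P$, and let $p$ be the density of $\mathcal N\big(0,\frac{D^2}{25T}I\big)$. Put $\omega(t)=t\exp(-28\rho^2/t)$ for $t>0$, and $\omega(t)=0$ otherwise. The weight function and its total mass are

$$W(z,v)=p(z)\,e^{-\Psi(z,v)}\,\omega(U-v)\,\mathbf 1\{v\ge L_0\},\qquad Z=\int W(z,v)\,dz\,dv.\tag{5}$$

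Each factor of $W$ is log-concave. The **central problem** is to find the centroid $(\bar z,\bar v)$ of $W$. If $U>L_0$, the centroid exists and $\bar v<U$.

After a query at a point $y$, the central node tests whether the compact convex set

$$C=\{(z,\bar v):\|z-\bar z\|_H\le\rho\}$$

meets the closed convex set $\operatorname{epi}F_y=\{(z,v):F_y(z)\le v\}$. If it does not, strict separation gives an affine function $c(z,v)$ that is positive on $C$ and nonpositive on the epigraph. After scaling,

$$c(\bar z,\bar v)=1,\qquad c\le0\text{ on }\operatorname{epi}F_y,\qquad\|\nabla_zc\|_{H^{-1}}\le1/\rho.\tag{6}$$

The last inequality holds because $\min_Cc=1-\rho\|\nabla_zc\|_{H^{-1}}$ is positive.

### 3.3 OVERALL ALGORITHM DESCRIPTION

Algorithm 1 gives the full method. All choices are made by fixed rules.

---

**Algorithm 1** CAM$(g,D,\epsilon)$

1. Query $0$. Take $x_0\in\arg\min F_0$ and set $L_0=F_0(x_0)$. Query $x_0$ and set $U_0=P(x_0)$.
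2. For $T=1,2,4,\dots$, perform Steps 3–5.
3. If $U_0-L_0>\frac\epsilon2e^{2T}$, abandon this run. Otherwise set $x=x_0$, $U=U_0$, $H=\theta I$ and $\Psi=0$.
4. While $U>L_0$ and this run has made fewer than $900T$ cut and descent steps in total:
   - Compute the centroid $(\bar z,\bar v)$ of $W$. Set $\Delta=U-\bar v$ and $\alpha=\min\{1,\Delta/(14\rho^2)\}$.
   - Query $y=(1-\alpha)x+\alpha\bar z$.
   - If $C\cap\operatorname{epi}F_y=\emptyset$, make a **cut step**: take $c$ as in (6) and set $\Psi\leftarrow\Psi+\max\{c,0\}$.
   - Otherwise take $(z^+,\bar v)$ in the intersection and query $x^+=(1-\alpha)x+\alpha z^+$. Put $s=x^+-y$ and $w=\nabla f(x^+)-\nabla f(y)$.
     - If $\langle w,s\rangle\le7\|s\|_H^2$, make a **descent step**: set $x\leftarrow x^+$ and $U\leftarrow P(x^+)$.
     - Otherwise make a **metric step**: set $H\leftarrow H+ww^\top/\langle w,s\rangle$. If now $\log\det(H/\theta)>2T$, abandon this run.
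5. **Output** $x$ and stop.

---

The analysis uses only one property of the centroid: every halfspace containing it has mass at least $Z/3$. Points with this property can be found by random sampling (Bertsimas and Vempala, 2004; Lovász and Vempala, 2007). We do not analyze the cost of doing so.

## 4 CONVERGENCE ANALYSIS

We make two assumptions.

**Assumption 1.** *The function $f$ is convex and $\Sigma$-smooth on $\mathbb R^d$.*

**Assumption 2.** *The function $g$ is known, proper, closed and convex, and its domain lies in $\{x:\|x\|\le D\}$.*

If we only know that a minimizer has norm at most $D$, we add the indicator of that ball to $g$. Let $x^\star$ be a minimizer of $P$, with value $P^\star$. The analysis rests on three lemmas about a single run. All proofs are in the Appendix.

**Lemma 2.** *Under Assumptions 1–2, every metric step increases $\log\det(H/\theta)$ by more than $2$. Throughout the run, $\log\det(H/\theta)\le2\Lambda(\theta)$.*

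**Lemma 3.** *Under Assumptions 1–2, every cut step and every descent step multiplies $Z$ by at most $e^{-1/6}$.*

**Lemma 4.** *Under Assumptions 1–2, suppose that after $\nu$ cut and descent steps we have $U>P^\star+\epsilon$ and $\log\det(H/\theta)\le2T$. Then*

$$Z\ge\frac{\epsilon^2}{4}\exp\Big(-70T-\frac{\nu}{12}\Big).$$

Lemma 3 removes weight twice as fast as Lemma 4 allows, so $x$ becomes $\epsilon$-optimal within $O(T)$ steps. Lemma 2 decides which budgets are large enough.

**Theorem 1.** *Suppose that Assumptions 1–2 hold. Algorithm 1 stops after at most $7210\,\mathcal T(\epsilon/D^2)$ queries, and its output satisfies $P(x)-P^\star\le\epsilon$.*

The bound holds simultaneously for every matrix $\Sigma$ that satisfies Assumption 1. We have not optimized the constants.

## 5 LOWER BOUND

The dependence on the spectrum in Theorem 1 cannot be improved, even without a regularizer.

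**Theorem 2.** *Fix $\Sigma\succeq0$ and $D,\epsilon>0$. Consider a randomized algorithm that may depend on $\Sigma$, $D$ and $\epsilon$ and makes at most $N$ queries. Suppose that, for every convex $\Sigma$-smooth $f$ with a global minimizer of norm at most $D$, it outputs $\hat x$ with $f(\hat x)-\min f\le\epsilon$ with probability at least $1/2$. Then*

$$N+1\ge\mathcal T(\epsilon/D^2)/504.$$

The hard function hides a binary search along each leading eigenvector, at geometrically decreasing scales. Its affine pieces have random heights. This prevents an algorithm from arranging ties that would reveal many pieces through a single gradient.

Theorems 1 and 2 show that neither randomness nor advance knowledge of $\Sigma$ improves the query complexity by more than a constant factor.

## 6 EXTENSIONS OF CAM

### 6.1 STRONGLY CONVEX REGULARIZERS

**Corollary 1.** *Let Assumption 1 hold, and let $g$ be known, proper, closed and $\lambda$-strongly convex. Suppose $\|x^\star\|\le D$. For every integer $J\ge1$, restarting CAM gives a point $\hat x$ with*

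$$P(\hat x)-P^\star\le\tfrac\lambda2D^24^{-J},\qquad\|\hat x-x^\star\|\le2^{-J}D,$$

*after $O(J\,\mathcal T(\lambda))$ queries. For (1), with $(1/\gamma)$-smooth convex losses and $\|a_i\|\le R$, this is $O(J\lceil\kappa^{1/3}\rceil)$ rounds.*

*For $J=1$ and $g=\frac\lambda2\|\cdot\|^2$, any randomized method that meets this guarantee with probability at least $1/2$ on all such $\Sigma$-smooth problems needs at least $\mathcal T(\lambda)/504-1$ queries.*

The round bound does not depend on $n$, $d$, $K$ or the partition. If the eigenvalues of (2) decay like $i^{-\beta}$, Lemma 1(d) gives the exponent $1/(2+\beta)$ with no change to the method.

The lower bounds above concern all $\Sigma$-smooth functions, a larger class than (1). Within (1), the exponent $1/3$ is already necessary for deterministic methods that see only values and gradients of $f$. This follows from the classical quadratic lower bound, as recalled in Appendix D (see also Liu et al., 2023).

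### 6.2 NON-SMOOTH LOSSES

For Lipschitz losses we use the usual quadratic perturbation of the dual variables. Each machine evaluates

$$\phi_i^\gamma(t)=\max_{u\in\mathbb R}\Big\{ut-\phi_i^*(u)-\frac\gamma2u^2\Big\}$$

and its derivative, which is the maximizing $u$.

**Corollary 2.** *In (1), let each $\phi_i$ be convex and $G$-Lipschitz, let $\|a_i\|\le R$, and let $g$ satisfy Assumption 2. Applied to the losses $\phi_i^\gamma$ with $\gamma=\epsilon/G^2$ and accuracy $\epsilon/2$, CAM returns an $\epsilon$-optimal point for (1) in $O(1+(GRD/\epsilon)^{2/3})$ rounds.*

## 7 CONCLUSION

We determined, up to constant factors, the gradient complexity of convex minimization for every smoothness matrix. One deterministic method attains it without knowing the matrix. For distributed linear predictors, summed losses and gradients suffice to reduce the square root of $R^2/(\lambda\gamma)$ to a cube root.

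Two questions remain open. We have not shown that the factor $J$ in Corollary 1 is optimal. We also do not know whether the same rates are possible when the central node stores only a constant number of vectors.

## References

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51, 2004.

G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

S. Bubeck and Y. T. Lee. Black-box optimization with a politician. *ICML*, 2016.

E. Gladin, M. Alkousa, and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Automation and Remote Control*, 82, 2021.

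C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

M. Jaggi, V. Smith, M. Takáč, J. Terhorst, S. Krishnan, T. Hofmann, and M. I. Jordan. Communication-efficient distributed dual coordinate ascent. *NeurIPS*, 2014.

R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. *NeurIPS*, 2023.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

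N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

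Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2013.

M. Safaryan, F. Hanzely, and P. Richtárik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. *NeurIPS*, 2021.

Y. Yu, S. Liu, and S. J. Pan. Communication-efficient distributed primal-dual algorithm for saddle point problems. *UAI*, 2017.

## APPENDIX

### A PROOF OF LEMMA 1

The function $\Lambda$ is nonincreasing. Hence $\mathcal T$ is nonincreasing, and $\Lambda(\eta T^2)\le T$ holds for every $T\ge\mathcal T(\eta)$. Replacing $(\eta,T)$ by $(\eta/c^2,cT)$ leaves $\eta T^2$ unchanged, which proves the scaling bound.

(a) If $T\ge\max\{1,\sqrt{\sigma_{j+1}/\eta}\}$, then only the first $j$ terms of $\Lambda(\eta T^2)$ can be nonzero. Each is at most $\log_+(\sigma_1/\eta)$.

(b) Let $T=\mathcal T(\eta)$. At most $T$ eigenvalues exceed $e\eta T^2$, since each contributes more than $1$ to $\Lambda(\eta T^2)$. Take $j=\min\{T,d\}$ and use $1+\sqrt e\le3$.

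(c) Since $\log_+t\le t$, we have $\Lambda(\eta T^2)\le\tau/(\eta T^2)$.

(d) With $b=(\sigma/\theta)^{1/\beta}$, we have $\Lambda(\theta)\le\beta\int_0^b\log(b/t)\,dt=\beta b$. Substitute $\theta=\eta T^2$. ∎

### B PROOFS FOR SECTION 4

**Proof of Lemma 2.** A metric step adds $uu^\top$ to $H$, where $u=w/\sqrt{\langle w,s\rangle}$ and $\langle w,s\rangle>7\|s\|_H^2$. By Cauchy–Schwarz,

$$\|u\|_{H^{-1}}^2=\frac{\|w\|_{H^{-1}}^2}{\langle w,s\rangle}\ge\frac{\langle w,s\rangle}{\|s\|_H^2}>7.$$

So $\det H$ is multiplied by more than $8>e^2$.

Let $M$ have the eigenvectors of $\Sigma$ and the eigenvalues $\max\{\sigma_i,\theta\}$. Then $\log\det(M/\theta)=\Lambda(\theta)$, and Fact 1 gives $\|u\|_{M^{-1}}^2\le1$ at every metric step. After $q$ metric steps, $H\preceq M+\sum_{j\le q}u_ju_j^\top$. The inequality $\log\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$ now gives

$$2q\le\log\det(H/\theta)\le\Lambda(\theta)+\sum_{j\le q}\|u_j\|_{M^{-1}}^2\le\Lambda(\theta)+q.$$

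Hence $q\le\Lambda(\theta)$ and $\log\det(H/\theta)\le2\Lambda(\theta)$. ∎

**Proof of Lemma 3.** We show that $W$ increases nowhere, and that it is at least halved on a halfspace containing $(\bar z,\bar v)$. By Fact 2 this halfspace has mass at least $Z/3$. The new mass is therefore at most $\frac56Z\le e^{-1/6}Z$.

A cut step multiplies $W$ by $e^{-\max\{c,0\}}\le1$. On the halfspace $\{c\ge1\}$, this factor is at most $1/e$.

In a descent step, $s=\alpha(z^+-\bar z)$. Convexity and the acceptance test give

$$f(x^+)-f(y)-\langle\nabla f(y),s\rangle\le\langle w,s\rangle\le7\alpha^2\rho^2\le\alpha\Delta/2.$$

Also $F_y(x)\le U$ and $F_y(z^+)\le\bar v$, so $F_y(x^+)\le U-\alpha\Delta$ by convexity. The new value therefore satisfies

$$U^+=P(x^+)\le U-\alpha\Delta/2.$$

As $\omega$ is nondecreasing, $W$ increases nowhere.

Now let $v\ge\bar v$, and put $t=U-v\le\Delta$ and $t^+=U^+-v$. If $t^+\le0$, the new weight is zero, so assume $t^+>0$.

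- If $\alpha=1$, then $t^+\le t-\Delta/2\le t/2$. Hence $\omega(t^+)\le\omega(t)/2$.
- If $\alpha<1$, then $t-t^+\ge\Delta^2/(28\rho^2)$. Hence $28\rho^2(1/t^+-1/t)\ge28\rho^2(t-t^+)/\Delta^2\ge1$, and $\omega(t^+)\le\omega(t)/e$.

So $W$ is at least halved on $\{v\ge\bar v\}$. ∎

**Proof of Lemma 4.** With the current metric $H$, define

$$Q=\mathcal N\Big(x^\star,\frac{\rho^2}{25}H^{-1}\Big).$$

Fix $v\in[P^\star,P^\star+\epsilon/2]$, and consider any earlier cut $c$. Every minorant satisfies $F_y(x^\star)\le P^\star\le v$, so (6) gives $c(x^\star,v)\le0$. Therefore

$$c(z,v)\le\langle\nabla_zc,z-x^\star\rangle .$$

The metric only increases during a run, so $\|\nabla_zc\|_{H^{-1}}\le1/\rho$ still holds. Under $Q$, the right-hand side is thus a centered Gaussian with variance at most $1/25$. Its positive part has mean at most $1/(5\sqrt{2\pi})<1/12$. Summing over the cuts gives $\mathbb E_{z\sim Q}\Psi(z,v)\le\nu/12$.

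The covariance of $p$ is $\frac{D^2}{25T}I=\frac{\rho^2}{25\theta}I$. Since $H\succeq\theta I$ and $\|x^\star\|\le D$,

$$\mathrm{KL}(Q\,\|\,p)=\frac12\Big[\operatorname{tr}(\theta H^{-1})-d+\log\det(H/\theta)+\frac{25T\|x^\star\|^2}{D^2}\Big]\le14T.$$

Jensen's inequality then yields

$$\log\int p(z)e^{-\Psi(z,v)}\,dz\ge-\mathbb E_Q\Psi-\mathrm{KL}(Q\,\|\,p)\ge-\frac\nu{12}-14T.$$

Finally, $v\ge L_0$ and $\omega(U-v)\ge\omega(\epsilon/2)=\frac\epsilon2e^{-56T}$. Integrating over the interval of $v$, which has length $\epsilon/2$, proves the lemma. ∎

**Proof of Theorem 1.** The point $x_0$ exists by Assumption 2. Since $F_0\le P$ and $\|x_0\|\le D$,

$$L_0\le P^\star,\qquad U_0-L_0\le\tfrac12\sigma_1D^2.\tag{7}$$

*Correctness.* Consider a run that produces an output. If $U=L_0$, the output is optimal. Otherwise the run made $\nu=900T$ cut and descent steps and was not abandoned. Because $\omega(t)\le t$ for $t>0$, its initial mass was at most

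$$\tfrac12(U_0-L_0)^2\le\tfrac{\epsilon^2}8e^{4T}.$$

Metric steps do not change $W$, so by Lemma 3 the final mass is at most $\frac{\epsilon^2}8e^{4T-\nu/6}$. If $U>P^\star+\epsilon$, Lemma 4 would give $\nu/12\le74T$. This contradicts $\nu=900T$.

*Termination.* Write $\mathcal T=\mathcal T(\epsilon/D^2)$ and let $T\ge\mathcal T$, so that $\Lambda(\theta)\le T$. By (7),

$$U_0-L_0\le\frac\epsilon2T^2\frac{\sigma_1}\theta\le\frac\epsilon2T^2e^{T}\le\frac\epsilon2e^{2T}.$$

By Lemma 2, $\log\det(H/\theta)\le2T$ throughout the run. Hence this run is not abandoned.

*Number of queries.* By Lemma 2, any run with budget $T$ makes at most $T$ metric steps. It therefore has at most $901T$ iterations, each with at most two queries. The last budget used is below $2\mathcal T$, so the budgets sum to less than $4\mathcal T$. The total is at most $2+7208\,\mathcal T$. ∎

### C PROOF OF THEOREM 2

We count the output as a final query and pad the algorithm so that it makes exactly $T=N+1$ queries. Put

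$$S=36T,\qquad\delta=1/S,\qquad\eta=\epsilon/D^2.$$

We will prove that

$$\sum_{i=1}^m\log\frac{\sigma_i}{64S^2\eta}\le S\qquad\text{whenever }1\le m\le\min\{S,\operatorname{rank}\Sigma\}.\tag{8}$$

This implies the theorem. Indeed, let $m$ be the number of eigenvalues exceeding $\eta(14S)^2$. Each of them contributes more than $\log(196/64)>1$ to the sum in (8), so $m<S$. Then (8) gives $\Lambda(\eta(14S)^2)\le S$, and this inequality is trivial when $m=0$. Hence $\mathcal T(\eta)\le14S=504T$.

Fix $m$ as in (8).

**Step 1: a random function.** For each $i\le m$, draw an infinite tape of symbols. All symbols are independent. Each equals $+1$ or $-1$ with probability $\delta/2$ each, and equals $0$ otherwise. Tape $i$ has a state $(c_i,r_i,G_i)$, initially

$$c_i=0,\qquad r_i=\frac D2\sqrt{\sigma_i/m},\qquad G_i=\delta r_i/16.$$

Reading the next symbol $\xi$ of tape $i$ has two effects, in this order.

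1. If $\xi\ne0$, the tape *emits* the affine function $u\mapsto G_i\big(\xi(u_i-c_i)+r_i\big)$ on $\mathbb R^m$. Its state then becomes $(c_i-\frac32\xi r_i,\ r_i/4,\ G_i/4)$.
2. In all cases, $G_i$ is multiplied by $e^{-\delta}$.

The inequality $G_i\le\delta r_i/16$ always holds. For the current states define

$$B_i(u)=G_i\big(|u_i-c_i|+r_i\big),\qquad E(u)=\max_{i\le m}B_i(u).$$

Two properties follow from the update rule.

- **(P1)** A function emitted by tape $i$ is at most $B_i$, evaluated at the state just before the read.
- **(P2)** Each read of tape $i$ replaces $B_i$ by a function that is at most $e^{-\delta}B_i$.

For (P2) with $\xi\ne0$, use $\frac14(|u_i-c_i|+\frac74r_i)\le|u_i-c_i|+r_i$.

Let $h$ be the supremum of zero and all functions that the tapes ever emit. It is convex and Lipschitz. Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $\Sigma$, and define

$$u(x)=\big(\sqrt{\sigma_i}\langle e_i,x\rangle\big)_{i\le m},\qquad f(x)=\min_{v\in\mathbb R^m}\Big\{h(v)+\tfrac12\|v-u(x)\|^2\Big\}.$$

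Write $\operatorname{prox}_h(u)$ for the minimizing $v$. A Moreau envelope is convex and $1$-smooth, with gradient $u-\operatorname{prox}_h(u)$. Since $\|u(x)\|\le\|x\|_\Sigma$, the function $f$ is convex and $\Sigma$-smooth.

From any state, the total future movement of $c_i$ is at most $\frac32r_i(1+\frac14+\cdots)=2r_i$. So $c_i$ converges to a limit $c_i^\star$, with $|c_i^\star|\le D\sqrt{\sigma_i/m}$. If a function is emitted at state $(c_i,r_i,G_i)$ with sign $\xi$, then

$$\xi(c_i^\star-c_i)\le-\tfrac32r_i+\tfrac12r_i=-r_i.$$

Thus every emitted function is nonpositive at $c^\star$, and $h(c^\star)=0$. Consequently $\min f=0$. This minimum is attained at $\sum_{i\le m}c_i^\star\sigma_i^{-1/2}e_i$, which has norm at most $D$. So $f$ is an admissible instance, drawn independently of the algorithm.

**Step 2: answering a query with few reads.** We read the tapes only as needed. Let $h_0$ denote the maximum of zero and the functions emitted so far. Given a query $x$, put $u=u(x)$ and repeat the following *trial*.

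> With the current $h_0$ and $E$, set $\bar h=\max\{h_0,e^{-\delta}E\}$ and $w=\operatorname{prox}_{\bar h}(u)$. Choose $i$ and $\zeta\in\{\pm1\}$ with $G_i(\zeta(w_i-c_i)+r_i)=E(w)$. Read one symbol from tape $i$. The trial *succeeds* if the symbol equals $\zeta$.

After the first success, read one symbol from each of the other tapes. We claim that the symbols read so far now determine $f(x)$ and $\nabla f(x)$.

Let $h_0,E,\bar h,w$ and the states refer to the start of the successful trial. Let $\ell$ be the function emitted in that trial, so that $\ell(w)=E(w)$. Let $h_1$ and $E_1$ be the updated versions of $h_0$ and $E$ after the additional reads. Every tape has been read once since the trial began. Properties (P1) and (P2) therefore give

$$h_1\le\max\{h_0,E\},\qquad E_1\le e^{-\delta}E,\qquad h_1\le h\le\tilde h:=\max\{h_1,e^{-\delta}E\}.\tag{9}$$

Set $\Gamma=(1-e^{-\delta})E(w)$ and $v=\operatorname{prox}_{\tilde h}(u)$. We have $\bar h\le\tilde h$ everywhere and $\tilde h(w)\le\bar h(w)+\Gamma$. Write $q(\cdot)=\frac12\|\cdot-u\|^2$. Since $w$ minimizes the $1$-strongly convex function $\bar h+q$, and $v$ minimizes $\tilde h+q$,

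$$\tfrac12\|v-w\|^2\le(\bar h+q)(v)-(\bar h+q)(w)\le(\tilde h+q)(w)-(\bar h+q)(w)\le\Gamma.$$

Both $\ell$ and $E$ are Lipschitz with constant $G_{\max}=\max_iG_i$. Using $G_i\le\delta r_i/16$ and $1-e^{-\delta}>\delta/2$, we get

$$8G_{\max}^2\le\frac\delta2\max_iG_ir_i\le\frac\delta2E(w)<\Gamma.$$

It follows that

$$\ell(v)-e^{-\delta}E(v)\ge\Gamma-2G_{\max}\sqrt{2\Gamma}>0.\tag{10}$$

Because $h_1\ge\ell$, (9) and (10) show that $h_1=h=\tilde h$ in a neighborhood of $v$. So $v$ is a local minimizer of the convex function $h+q$, and hence its global minimizer. Thus $\operatorname{prox}_h(u)=v$ and $h(v)=h_1(v)$. Both $v$ and $h_1$ depend only on $x$ and the symbols already read, which proves the claim.

The same inequalities bound the value at the query:

$$f(x)\ge\ell(v)>E_1(v)\ge\max_iG_ir_i,\tag{11}$$

where $G_i$ and $r_i$ now denote the states after all reads for this query.

**Step 3: counting.** By Step 2 and induction, each decision to read a tape depends only on the algorithm's random bits and the symbols read earlier. Each newly read symbol is therefore independent of the past.

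A trial succeeds with probability $\delta/2$. Hence the expected number of reads per query is at most $2/\delta+m\le3/\delta$. A read decreases $\sum_i\log(G_ir_i)$ by $\delta$, and by a further $\log16$ if the symbol is nonzero. The conditional expectation of this decrease is $\delta(1+\log16)<4\delta$.

Let $Y\ge0$ be the total decrease over the $T$ queries. Summing over the reads gives $\mathbb EY\le12T$. By Markov's inequality, $Y\le S$ with probability at least $2/3$. The algorithm succeeds with probability at least $1/2$, so some outcome has both $Y\le S$ and $f(\hat x)\le\epsilon$.

Initially $G_ir_i=D^2\sigma_i/(64mS)\ge D^2\sigma_i/(64S^2)$. Apply (11) to the final query $\hat x$, and bound the maximum below by the geometric mean. In the outcome above, this gives

$$\epsilon\ge\frac{D^2}{64S^2}\Big(\prod_{i\le m}\sigma_i\Big)^{1/m}e^{-S/m}.$$

Taking logarithms gives (8). ∎

### D PROOFS FOR SECTION 6

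**Proof of Corollary 1.** Suppose $\|\hat x-x^\star\|\le D'$. Translate $\hat x$ to the origin, restrict $g$ to the ball of radius $D'$, and run CAM with accuracy $\lambda D'^2/8$. By strong convexity, the output is within $D'/2$ of $x^\star$. By Theorem 1 and Lemma 1, this takes $O(\mathcal T(\lambda/8))=O(\mathcal T(\lambda))$ queries. Repeating $J$ times from $\hat x=0$ and $D'=D$ proves the upper bound.

For (1), summing the smoothness inequalities of the losses shows that $f$ is $\Sigma$-smooth for the matrix (2). Lemma 1(c) gives $\mathcal T(\lambda)\le\lceil\kappa^{1/3}\rceil$.

For the lower bound, let $f$ have a global minimizer of norm at most $D$, and put $P=f+\frac\lambda2\|\cdot\|^2$. Then $P^\star\le\min f+\frac\lambda2D^2$, which also implies $\|x^\star\|\le D$. Any output meeting the guarantee for $J=1$ satisfies

$$f(\hat x)-\min f\le\tfrac\lambda2D^2+\tfrac\lambda8D^2\le\lambda D^2.\tag{12}$$

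Apply Theorem 2 with $\epsilon=\lambda D^2$. ∎

**The exponent $1/3$ within (1).** We use the following classical result (Nemirovski and Yudin, 1983; Nemirovski, 1992). There are absolute constants $c_1>0$ and $c_2\in\mathbb N$ such that, for all $N\ge1$ and $L,D>0$, any deterministic $N$-query method has error at least $c_1LD^2/N^2$ on some convex quadratic on $\mathbb R^{c_2N}$. This quadratic has Hessian $Q\preceq LI$ and a minimizer $x^\circ$ of norm at most $D$.

Take $L=R^2/(\gamma c_2N)$, and let $(q_j,e_j)$ be the eigenpairs of $Q$. Let the features range over all sign choices in $\sum_j\pm\sqrt{\gamma q_j}\,e_j$. Then $\|a_i\|^2=\gamma\operatorname{tr}Q\le R^2$ and $\frac1n\sum_ia_ia_i^\top=\gamma Q$. So the quadratic has the form (1), with $\phi_i(t)=(t-a_i^\top x^\circ)^2/(2\gamma)$ plus a constant. By (12), meeting the $J=1$ guarantee of Corollary 1 on all these instances requires $c_1L/N^2\le\lambda$. That is, $N=\Omega(\kappa^{1/3})$.

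**Proof of Corollary 2.** The function $\phi_i^\gamma$ is the Moreau envelope of $\phi_i$. It is $(1/\gamma)$-smooth and satisfies $\phi_i-\gamma G^2/2\le\phi_i^\gamma\le\phi_i$. With $\gamma=\epsilon/G^2$, an $(\epsilon/2)$-optimal point of the smoothed problem is therefore $\epsilon$-optimal for (1). The matrix (2) of the smoothed problem has trace at most $G^2R^2/\epsilon$. Theorem 1 and Lemma 1(c) give $O(\lceil(2G^2R^2D^2/\epsilon^2)^{1/3}\rceil)$ rounds. ∎
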